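# The attention cost of learning transitions in context, for noisy transformers of any depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on Markov chains start to use transition statistics when one of their attention heads becomes sharply focused. We ask whether this is forced. We consider causal transformers of any depth and width, with arbitrary positional encodings and feedforward blocks, whose heads have values of norm at most one and Gaussian noise on their outputs. The *attention budget* $B$ of such a network is the expected sum of its squared attention weights on earlier positions, each divided by the head's noise variance. For a fixed number $C$ of states, and a Dirichlet ensemble truncated to keep transition probabilities away from zero, we prove that the smallest excess loss at context length $N$ is of order $1/\min(N,1+B)$. The lower bound also holds without truncation. With a budget of $B\ge3$ on every chain, the number of random chains that can be recognized from context is of order $N^{(C-1)/2}\min(N,B)^{(C-1)^2/2}$. A two-layer encoder-pool-decoder circuit attains both limits. A second circuit attains the optimal loss without favoring the previous state. The lower bounds come from an exact simulation of noisy softmax attention by two players, in which information leakage adds across layers instead of multiplying.

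## I. Introduction

Circuit analysis shows how one trained network solves a task. It does not show which parts of the solution every successful network must share. This distinction matters when circuits found in small models are used to reason about large ones.

Markov chains offer a setting in which to settle the question. Gibson, Cui and Reddy [1] traced the circuits of a two-layer transformer through four algorithmic phases. In the two phases based on 1-point statistics, the first layer pools broadly over the context. In both phases based on 2-point statistics, it collapses onto the previous state, although the downstream circuits differ. They argue that a network needs previous-state attention to extract 2-point statistics.

A deep network, however, has many other options. It can take a diffuse average, amplify its fluctuations, use the result to choose the next average, and repeat this at every position. To rule out such strategies, we need a bound that does not deteriorate exponentially with depth.

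Here we prove such a bound for networks with noisy attention outputs, and show that it is tight for a fixed number of states and transition probabilities bounded away from zero. Previous-state attention turns out to be dispensable. What is required is a definite amount of attention concentration relative to the noise.

## II. Background

A transition matrix $T$ on $C\ge2$ states is drawn from an ensemble $\mathcal D_T$. The network sees a stationary sequence $s_1,\dots,s_N$, with $N\ge2$, and outputs a distribution $\hat\pi$ over the next state. Its excess loss is

$$\mathcal E=\big\langle D_{\rm KL}(T_{\cdot\,s_N}\,\|\,\hat\pi)\big\rangle ,$$

averaged over the chain, the sequence and any noise in the network.

Trained transformers either generalize or memorize, using either 1-point or 2-point statistics [1–3]. The induction head [4] implements 2-point generalization (2-Gen), and explicit constructions and training guarantees are known for it [3, 5, 6]. The task recognition head of [1] encodes neighboring pairs, pools them into a task vector and decodes that vector. It implements 2-point memorization (2-Mem) and can also generalize.

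Less is known about necessity. Two-player communication arguments limit one-layer transformers [7, 8], but protocols of that length do not exist for general two-layer networks [9]. Chen, Peng and Wu [10] obtain width lower bounds at constant depth for a composition task. Constant-depth, log-precision transformers can be simulated by threshold circuits [11], which gives conditional bounds but no obstacle to counting pairs. Bounded-influence and long-context arguments [12, 13] hold the network fixed while the context grows. None of these results gives the best statistical accuracy when depth and width may grow with $N$.

**Networks.** We list all $H$ heads of a network in order of evaluation. Before head $\ell$, position $i$ holds $h_i=(s_i,y_i^{(1)},\dots,y_i^{(\ell-1)})$. The head performs the *read*

$$y_i^{(\ell)}=\sum_{j\le i}A^{(\ell)}_{ij}\,v^{(\ell)}_{ij}(h_i,h_j)+\sigma_\ell\,\xi_i^{(\ell)},\qquad 
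A^{(\ell)}_{ij}=\frac{w^{(\ell)}_{ij}(h_i,h_j)}{\sum_{k\le i}w^{(\ell)}_{ik}(h_i,h_k)} .\tag{1}$$

The weights $w_{ij}\ge0$ are arbitrary measurable functions with $w_{ii}>0$. The values are arbitrary measurable functions into the unit ball of a Euclidean space of any finite dimension. The $\xi$ are independent standard Gaussian vectors, and $0<\sigma_\ell\le1$. Feedforward blocks, normalization, residual connections and positional encodings are all absorbed into $w$ and $v$. A head is *switched off* at a position if it attends only to that position.

The attention budget is

$$B_T=\mathbb E_T\sum_{\ell=1}^H\frac1{\sigma_\ell^2}\sum_{i\le N}\sum_{j<i}\big(A^{(\ell)}_{ij}\big)^2,\qquad B=\langle B_T\rangle_{\mathcal D_T}.\tag{2}$$

A read spread evenly over $n_A$ earlier positions costs at most $1/(n_A\sigma^2)$. Self-attention is free.

We also allow a noise-free readout of $M$ bits. After all heads have acted, position $N$ may adaptively request exact sums $\sum_jf_j(h_j)$ of nonnegative integers. The $r$-th sum must be below $2^{b_r}$, where the $b_r$ are fixed and $\sum_r b_r\le M$. The prediction is any function of the *view* $V$, which consists of the final state of position $N$ and these sums.

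**Ensembles.** Let $\mathcal T_\epsilon$ be the set of transition matrices with all entries at least $\epsilon>0$. We call $\mathcal D_T$ *nondegenerate* if it has a density that is bounded below on some open set of positive matrices. We call it *regular* if, in addition, this density is bounded and supported on some $\mathcal T_\epsilon$. The Dirichlet ensemble of [1] is nondegenerate. Its restriction to $\mathcal T_\epsilon$ is regular for $\epsilon<1/C$.

Throughout, $c$ denotes a positive constant that may change from line to line. It depends only on $C$, $\epsilon$ and $\mathcal D_T$, and never on $N$ or the network.

## III. Summary of Contributions

We prove four results for the networks of equation 1.

First, a network's Fisher information about pair correlations is at most $c(1+B_T+M)$ on $\mathcal T_\epsilon$ (Theorem 1).

Second, on a regular ensemble, the optimal excess loss at budget $B$ is of order $1/\min(N,1+B)$. The task recognition head attains it (Theorem 2).

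Third, a *fluctuation head* attains the same order with no preference for the previous state (Theorem 3).

Finally, the budget determines, up to constants, how many random chains a network with an unrestricted decoder can recognize (Theorem 4).

The closest earlier result is due to Hadar, Liu, Polyanskiy and Shayevitz [14]. They show that two players who exchange $k$ bits estimate a correlation with squared error of order $1/k$ at best. Our Lemma 3 is a Fisher-information form of their principle. The main new step is to reduce a softmax network of arbitrary depth to two players (Lemmas 1 and 2). This reduction uses Markov chain splitting [15], Bernoulli factories with Poisson coins [16, 17], and leave-one-out accounting from adaptive data analysis [18].

## IV. Results

### A. The budget bounds information about pairs

Let $p$ be the stationary distribution of $T$, and let $Q_{\tau\mu}=p_\mu T_{\tau\mu}$ be its *pair table*. If $\Delta$ has zero row and column sums, then $Q+\theta\Delta$ has the same 1-point statistics as $Q$. We call such a $\Delta$ a *2-point direction*. We write $J_T(\Delta)$ for the Fisher information about $\theta$, at $\theta=0$, contained in the view $V$.

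**Theorem 1.** *For every network, every $T\in\mathcal T_\epsilon$ and every 2-point direction $\Delta$,*

$$J_T(\Delta)\le c\,(1+B_T+M)\,|\Delta|^2 .\tag{3}$$

The restriction to 2-point directions is essential. One uniform read at position $N$, with noise $N^{-1/2}$, costs less than one unit of budget and estimates $p$ with squared error $O(1/N)$. Frequencies can therefore be learned from the whole context at constant cost. Transitions require a budget proportional to the effective sample size.

The proof occupies Appendices II–IV. We cut the chain at random regeneration times and give alternate segments to two players, so that $\theta$ acts only across the cuts. The players then run the whole network in public. The leakage from each read is controlled by its term in equation 2, and these leakages add. Finally, the information that the public record holds about correlations between the players is bounded by the total leakage.

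### B. The optimal loss at a given budget

**Theorem 2.**

*(a) If $\mathcal D_T$ is nondegenerate, every network satisfies*

$$\mathcal E\ge\frac{c}{\min(N,\,1+B+M)} .$$

*(b) If $\mathcal D_T$ is regular, then for every $b\ge0$ there is a two-layer encoder-pool-decoder network with at most three heads, $M=0$ and $B_T\le b$ for all $T$, such that*

$$\mathcal E\le\frac{c}{\min(N,\,1+b)} .$$

The network in (b) is a task recognition head. Its first layer has noise $\sigma$ and places weight $\phi_\delta\le\sigma/2$ on the previous state. Its effective sample size is of order $N\phi_\delta^2/\sigma^2$. By (a), no deeper or wider network improves on this use of the budget by more than a constant factor. The proofs are in Appendices V and VI.

Part (a) has three direct consequences on any nondegenerate ensemble.

*Attention must concentrate.* Suppose all heads have noise at least $\sigma$, $M\le\sqrt N$, and $\mathcal E\le\kappa/N$. For $N$ large in terms of $\kappa$, we have $B\ge cN/\kappa$. Since $\sum_{j<i}A_{ij}^2\le\max_{j<i}A_{ij}$, some head satisfies

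$$\frac1N\sum_{i=2}^N\Big\langle\max_{j<i}A_{ij}^{(\ell)}\Big\rangle\ge\frac{c\,\sigma^2}{\kappa H}.\tag{4}$$

The left side is essentially the order parameter $\phi_\delta$ of [1], with the previous position replaced by the most attended earlier position.

*Chain of thought does not compensate for bounded logits.* Suppose $M=0$, each position has $H$ heads with noise at least $\sigma$, and the logits within any read differ by at most $R$. Then $A_{ij}\le e^R/i$, so the context costs at most $H\sigma^{-2}e^R(1+\log N)$.

Generated tokens can be treated as further heads at position $N$, with attention to them counted as self-attention. Step $i>N$ then costs at most $H\sigma^{-2}\min(e^R/i,\,Ne^{2R}/i^2)$. These terms sum to at most $H\sigma^{-2}e^R(R+1)$. For any finite number of steps, therefore,

$$\mathcal E\ge\frac{c\,\sigma^2e^{-R}}{H\,(\log N+R+2)} .\tag{5}$$

*One noise-free layer needs nearly linear size.* Consider a one-layer transformer with $H$ heads of dimension $d$, in which the softmax numerators and denominators are exact sums of $b$-bit fixed-point terms. This is a pure readout, with $B=0$ and $M=H(d+1)(b+\lceil\log_2N\rceil)$. Hence $\mathcal E\ge c/M$, and an excess loss of order $1/N$ requires $M$ of order $N$. This is a statistical counterpart of the bound for exact copying in [7].

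### C. Fluctuations as an alternative to previous-state attention

Equation 3 does not say where attention has to point. It also allows precision to be exchanged for concentration. Both freedoms can be used.

**Theorem 3.** *Let $\mathcal D_T$ be regular and $N\ge16$, and let $1\le n\le N/8$ and $1\le\nu\le N/5$ be integers. There is a two-layer network with $M=0$, $B\le cn$ and $\mathcal E\le c/n$ that has the following properties.*

1. *Its first layer has four heads with noise $\nu^{-1/2}$. They are switched on at $n$ positions, where all their weights are at most $1/\nu$.*
2. *No head at any position $i$ gives the previous state more than the uniform weight $1/i$.*

Each active position measures the fluctuation of the state counts on a scattered set of distant positions. It also measures the fluctuation on the same set shifted by one step. The covariance of the two measurements reveals the pair table. This estimator is a version of the inner-product sketch of Alon, Gibbons, Matias and Szegedy [19].

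Take $n=\lfloor N/8\rfloor$ and $\nu=\lfloor N/5\rfloor$. The network then has excess loss $O(1/N)$, although the weights in each active first-layer read differ by less than a factor of five. Any single state contributes $O(1/N)$ to such a read, far below its noise.

### D. The number of chains that can be recognized

To memorize, a network has to identify which member of a known set $\mathcal S$ of $K$ chains generated the context. Let that member be uniformly random, and let the network depend on $\mathcal S$ in any way. Define

$$K^*(N,n)=N^{(C-1)/2}\;n^{(C-1)^2/2}.$$

**Theorem 4.** *Let $b\ge3$, $n=\min(N,b)$ and $M=0$.*

*(a) Let $\mathcal S\subset\mathcal T_\epsilon$, and suppose $B_T\le b$ for all $T\in\mathcal T_\epsilon$. If the network identifies the chain with probability at least $1/2$, then $K\le c\,K^*(N,n)$.*

*(b) Let $\mathcal S$ consist of $K$ independent draws from a regular ensemble, with $K\le c'K^*(N,n)$ for a small enough constant $c'$. Then a task recognition head with $B_T\le b$ for all $T$ identifies the chain with probability at least $0.9$, averaged over $\mathcal S$.*

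At constant budget, $K^*$ counts the distinguishable stationary distributions. At budget $N$, it counts the distinguishable chains. The theorem thus interpolates between the limits of 1-point and 2-point memorization. Its proof is in Appendix VII.

## V. Discussion

These results separate what is forced in the circuits of [1] from what is optional. For a network with a given number of heads and a given noise level, efficient use of transitions forces attention to concentrate (equation 4). Concentration on the previous state is optional, since precise diffuse reads can replace it. Among all ways of spending the budget, the task recognition head is already optimal up to a constant.

The scope of the theorems is limited in four ways. The noise is essential, and we make no claim about deep noise-free networks. The constants depend on $C$ and $\epsilon$, so large vocabularies are not covered, and the matching upper bounds need a regular ensemble. The constructions show what networks can represent and do not say what training finds. Finally, Theorem 4 allows an unrestricted decoder, so it does not estimate the threshold $K_2^*$, which [1] attributes mainly to decoder capacity.

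A natural next question concerns higher-order chains. If a network is given all statistics up to some order for free, does the next order require a fresh budget? A positive answer would mean that each step of the ladder anticipated in [1] has its own attention cost.

---

# Supplementary Information

## Appendix I. Summary of notation

| Symbol | Meaning |
|---|---|
| $T_{\tau\mu}$ | probability of the transition $\mu\to\tau$ |
| $x_i$ | one-hot vector of the state $s_i$ |
| $\mathcal Q_\epsilon$ | pair tables of the chains in $\mathcal T_\epsilon$ |
| $e_\mu$ | one-hot vector of $\mu$ minus that of $C$, for $\mu<C$ |
| $\mathcal C$, $X_k$ | set of cuts, and the $k$-th segment between cuts |
| $\Pi$, $U$ | public records of the noisy heads and of the exact readout |

Norms are Euclidean or Frobenius. We use three elementary facts.

**Pair tables.** On $\mathcal T_\epsilon$ we have $p_\mu\ge\epsilon$. The map $T\mapsto Q$ is a diffeomorphism on positive matrices. The set $\mathcal Q_\epsilon$ is compact and convex, because it is defined by linear constraints. The matrices $e_\tau e_\mu^\top$ form a basis of the 2-point directions.

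**Fisher information.** The law of $V$ is a finite mixture over sequences, with smooth positive weights $P_T(s)$. Its score is therefore the conditional expectation, given $V$, of the score of the sequence. It follows that $\sqrt{J_T}$ is a seminorm on all tangent directions. The score of the sequence is a martingale with bounded increments, so on $\mathcal T_\epsilon$ every tangent direction satisfies

$$J_T(\Delta)\le cN|\Delta|^2.\tag{S1}$$

**Mixing.** On $\mathcal T_\epsilon$, covariances at lag $k$ are $O((1-\epsilon)^k)$. Empirical state and pair frequencies over $m$ steps thus have mean squared error at most $c/m$.

## Appendix II. Simulating one read with two players

The softmax denominator prevents a read from being a sum of separate contributions from two players. The following lemma removes this obstacle exactly, in any dimension.

**Lemma 1.** *Two players hold $(W_1,m_1)$ and $(W_2,m_2)$, where $W_r>0$ and $|m_r|\le1$. Let $\lambda=W_1/(W_1+W_2)$. There is a procedure that writes an almost surely finite public record with the following properties.*

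*(a) Each entry is drawn from a law that depends only on earlier entries and on at most one player's input.*

*(b) A fixed function of the record has law $\mathcal N(\lambda m_1+(1-\lambda)m_2,\,8I)$.*

*(c) Suppose one input $(W,m)$ is replaced by $((1-\alpha)W,m')$, where $0\le\alpha\le1/2$ and $|m-m'|\le2\alpha$. Then $D_{\rm KL}(\text{original record}\,\|\,\text{new record})\le c_0\alpha^2$ for an absolute constant $c_0$.*

*Proof.* To toss a *coin*, each player $r$ publishes an exponential variable of rate $W_r$. The coin shows heads if player 1's variable is smaller, which has probability $\lambda$.

We first use coins to sample $\Lambda\sim\mathcal N(\lambda,1)$. Let $\varphi$ be the standard normal density and $z_+=\max(z,0)$. Repeat the following trial until it is accepted.

1. Draw $z$ from the density $\varphi(z)e^{z_+}/Z_0$, where $Z_0$ is the normalizing constant.
2. Toss a Poisson$(|z|)$ number of coins. Require all heads if $z\ge0$, and all tails if $z<0$.
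3. Toss a Poisson$(1/2)$ number of pairs of coins. Require that no pair shows two heads.

Step 2 succeeds with probability $e^{\lambda z-z_+}$, and step 3 with probability $e^{-\lambda^2/2}$. A trial is thus accepted at $z$ with density $\varphi(z-\lambda)/Z_0$. The accepted value $\Lambda$ has law $\mathcal N(\lambda,1)$. The expected number of trials is $Z_0$, so by Wald's identity the expected number of coins is an absolute constant.

Next draw a public $\zeta\sim\mathcal N(0,1)$. The players publish

$$Y_1\sim\mathcal N\big((\Lambda+\zeta)m_1,\;4I-2m_1m_1^\top\big),\qquad
Y_2\sim\mathcal N\big((1-\Lambda+\zeta)m_2,\;4I-2m_2m_2^\top\big).$$

The sum $Y_1+Y_2$ is Gaussian with mean $\lambda m_1+(1-\lambda)m_2$. Its covariance is

$$(m_1-m_2)(m_1-m_2)^\top+(m_1+m_2)(m_1+m_2)^\top+8I-2m_1m_1^\top-2m_2m_2^\top=8I .$$

This proves (a) and (b).

For (c), use the chain rule for KL divergence. Each coin contributes $-\log(1-\alpha)-\alpha\le\alpha^2$. The two versions of the Gaussian message have covariances between $2I$ and $4I$. Their divergence is therefore at most an absolute constant times the squared distance between their means plus the squared Frobenius distance between their covariances. The former has expectation at most $3(2\alpha)^2$, and the latter is at most $(8\alpha)^2$. ∎

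## Appendix III. Simulating the whole network

Fix $T\in\mathcal T_\epsilon$.

### A. Cutting the chain

Let $\eta=\epsilon/2$, and write

$$T_{\tau\mu}=\eta\,p_\tau+(1-\eta)\widetilde T_{\tau\mu}.\tag{S2}$$

Then $\widetilde T$ is a transition matrix with stationary distribution $p$.

We generate the sequence by first declaring each step $j\to j+1$ a *cut*, independently with probability $\eta$. At a cut, the next state is drawn from $p$. At any other step, it is drawn using $\widetilde T$. The cuts $\mathcal C$ divide the sequence into segments $X_1,X_2,\dots$. This construction has two properties.

- **(P1)** Given $\mathcal C$, the segments are independent, and every state has law $p$.
- **(P2)** Given the sequence, the cuts are independent. Step $j$ is a cut with probability $\eta p_{s_{j+1}}/T_{s_{j+1}s_j}$, which lies in $[q,1/2]$ for $q=\epsilon^2/2$.

The cuts are public. Player 1 receives the odd segments, and player 2 the even segments.

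### B. Running the network in public

A read at position $i$ depends on $s_i$ through its query, so publishing it could reveal $s_i$. We avoid this by running $C$ copies of every position.

Copy $(i,\mu)$ behaves as position $i$ would if $s_i=\mu$, using its own independent noise. It attends to itself and to the true copies $(j,s_j)$ for $j<i$. The true copies together have the law of the original network.

The players compute the outputs of all copies in causal order and keep them public. Consider a read by copy $(i,\mu)$. Its query and its self-attention term are public. The owner of a position $j<i$ knows which copy of $j$ is true, and can compute its weight and value.

Each player takes the terms from their own positions $j<i$, together with half of the self-attention weight. Let $W_r>0$ be player $r$'s total weight, and let $m_r$ be the corresponding weighted mean of the values. The noise-free read is then $\lambda m_1+(1-\lambda)m_2$.

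For a head with noise $\sigma_\ell$, the players make $\lceil8/\sigma_\ell^2\rceil\le9/\sigma_\ell^2$ independent *calls* to Lemma 1. They average the results and add public Gaussian noise to bring the variance to $\sigma_\ell^2$. This reproduces equation 1 exactly.

Let $\Pi$ consist of $s_N$ and everything published in this process.

### C. What the record reveals

At call $t$, let $\alpha_{tk}$ be the fraction of its owner's weight that comes from segment $k$. Set $\beta_k=\mathbb E[\sum_t\alpha_{tk}^2\mid\mathcal C]$, and let $X_{-k}$ denote all the other segments.

**Lemma 2.**

*(a) Condition on $\mathcal C$. If $X_k$ is not the last segment, $|f|\le1$ and $\mathbb Ef(X_k)=0$, then*

$$\mathbb E\big(\mathbb E[f(X_k)\mid\Pi,X_{-k}]\big)^2\le c\,\beta_k .$$

*(b) Averaged over the cuts, $\mathbb E\sum_k\beta_k\le c\,B_T$.*

*Proof of (a).* We compare three joint laws of the sequence and the record. Under all three, the sequence has its true conditional law given $\mathcal C$.

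- Under $P$, the players follow the procedure above.
- Under $P''$, segment $k$ is left out of its owner's input at every call.
- Under $P'$, it is left out only at calls with $\alpha_{tk}\le1/2$.

Here $\alpha_{tk}$ is always computed from the full sequence and the record so far. Under $P''$, the segment $X_k$ is independent of $(\Pi,X_{-k})$.

Leaving out a fraction $\alpha$ of the weight moves the weighted mean by at most $2\alpha$. Lemma 1(c) and the chain rule therefore give $D_{\rm KL}(P\|P')\le c_0\beta_k$. Write $d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ for the Hellinger distance. Then $d(P,P')^2\le c_0\beta_k$.

Let $\mathcal A$ be the event that some $\alpha_{tk}$ exceeds $1/2$. Markov's inequality gives $P(\mathcal A)\le4\beta_k$. The laws $P'$ and $P''$ agree outside $\mathcal A$, so they give $\mathcal A$ the same probability, and $d(P',P'')^2\le2P'(\mathcal A)$. Moreover,

$$\sqrt{P'(\mathcal A)}\le\sqrt{P(\mathcal A)}+d(P,P').$$

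By the triangle inequality, $d_*:=d(P,P'')$ satisfies $d_*^2\le c\beta_k$.

Choose a version of $\hat f=\mathbb E_P[f(X_k)\mid\Pi,X_{-k}]$ with $|\hat f|\le1$ everywhere, and let $\|\cdot\|_P$ denote the $L^2(P)$ norm. Since $\mathbb E_{P''}[f\hat f]=0$, the Cauchy–Schwarz inequality gives

$$\|\hat f\|_P^2=\mathbb E_P[f\hat f]-\mathbb E_{P''}[f\hat f]
\le d_*\big(\|\hat f\|_P+\|\hat f\|_{P''}\big)\le d_*\big(2\|\hat f\|_P+d_*\big).$$

Hence $\|\hat f\|_P\le(1+\sqrt2)\,d_*$.

*Proof of (b).* Consider one call, for a read with attention weights $A_j$ on the positions $j<i$. Let $A(k)$ be the total of these weights on segment $k$. Put $\chi_j=1$ if player 1 owns $j$, and $\chi_j=-1$ otherwise. The players' shares of the total weight are $(1\pm S)/2$, where $S=\sum_{j<i}\chi_jA_j$.

If $|S|\le1/2$, both shares are at least $1/4$, so $\alpha_{tk}\le4A(k)$. Otherwise $\sum_k\alpha_{tk}^2\le2\le8S^2$. In either case,

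$$\sum_k\alpha_{tk}^2\le16\sum_kA(k)^2+8S^2 .\tag{S3}$$

The simulation is exact for every choice of cuts. Given the sequence, the outputs of all copies are therefore independent of $\mathcal C$. We may thus condition on the sequence and these outputs, which fixes the $A_j$, and still apply (P2).

Under this conditioning, the probability that $j$ and $j'$ lie in one segment is at most $(1-q)^{|j-j'|}$. The expectation of $\chi_j\chi_{j'}$ obeys the same bound, since it is a product of $|j-j'|$ factors in $[0,1-2q]$. The conditional expectation of equation S3 is then at most

$$24\sum_{j,j'<i}A_jA_{j'}(1-q)^{|j-j'|}\le\frac{48}{q}\sum_{j<i}A_j^2 .$$

Finally, the weights of copy $(i,\mu)$ depend only on $s_1,\dots,s_{i-1}$ and the network noise. Given these, that copy is the true one with probability at least $\epsilon$. The expected cost of all $C$ copies is therefore at most $1/\epsilon$ times that of the true copy. Summing over calls gives

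$$\mathbb E\sum_k\beta_k\le\frac{9\cdot48}{q\,\epsilon}\,B_T .\qquad∎$$

## Appendix IV. Proof of Theorem 1

### A. Correlations between two players

**Lemma 3.** *Let $a_1,\dots,a_m,b_1,\dots,b_m$ be independent mean-zero variables in $[-1,1]$. Suppose the vectors $a$ and $b$ are conditionally independent given a variable $Z$. Put $\hat a_k=\mathbb E[a_k\mid Z,a_{<k}]$ and $\hat b_k=\mathbb E[b_k\mid Z,b_{>k}]$. Then $G=\sum_ka_kb_k$ satisfies*

$$\mathbb E\big(\mathbb E[G\mid Z]\big)^2\le\sum_k\mathbb E\big(\hat a_k^2+\hat b_k^2\big).$$

*Proof.* Write $\mathbb E_Z$ for expectation given $Z$, and set $g_k=(a_k-\hat a_k)(b_k-\hat b_k)$. By conditional independence, the $g_k$ have mean zero and are orthogonal under $\mathbb E_Z$. Also,

$$\mathbb E_Z[a_lb_lg_k]=\mathbb E_Z[a_l(a_k-\hat a_k)]\;\mathbb E_Z[b_l(b_k-\hat b_k)] .$$

The first factor vanishes for $l<k$, and the second for $l>k$. Thus $\mathbb E_Z[Gg_k]=\mathbb E_Zg_k^2$. Bessel's inequality gives

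$$\operatorname{Var}(G\mid Z)\ge\sum_k\mathbb E_Zg_k^2
=\sum_k\mathbb E_Z[a_k^2-\hat a_k^2]\;\mathbb E_Z[b_k^2-\hat b_k^2]
\ge\sum_k\mathbb E_Z\big[a_k^2b_k^2-\hat a_k^2-\hat b_k^2\big].$$

Take expectations and subtract from $\mathbb EG^2=\sum_k\mathbb Ea_k^2b_k^2$. ∎

### B. The score is supported on the cuts

Since $\sqrt{J_T}$ is a seminorm, it suffices to treat a basis direction $\Delta=e'e^\top$, where $e$ and $e'$ are two of the vectors $e_\mu$. Define $u(\mu)=\epsilon\,e(\mu)/p_\mu$ and $u'(\tau)=\epsilon\,e'(\tau)/p_\tau$. Both functions lie in $[-1,1]$ and have mean zero under $p$.

The perturbed chain has stationary distribution $p$ and transition probabilities

$$T_{\tau\mu}+\theta\,\epsilon^{-2}p_\tau\,u(\mu)\,u'(\tau).$$

For small $\theta$, we absorb the perturbation into the first term of equation S2. Only the transitions at cuts then depend on $\theta$. At $\theta=0$, the score of the sequence and the cuts is $(\eta\epsilon^2)^{-1}(G_{\rm odd}+G_{\rm even})$. Here

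$$G_{\rm odd}=\sum_{k\ \rm odd}a_kb_k,\qquad a_k=u(\text{last state of }X_k),\quad b_k=u'(\text{first state of }X_{k+1}),$$

with $k$ running over cuts, and $G_{\rm even}$ is defined in the same way.

The players simulate the exact readout by publishing their partial sums. This adds a record $U$ that takes at most $4^M$ values. The view $V$ is a function of $(\Pi,U)$, and the simulation does not use $\theta$. By Jensen's inequality, it is enough to bound $\mathbb E(\mathbb E[G_{\rm odd}\mid\Pi,U,\mathcal C])^2$ and its even counterpart. The two cases are identical, so we treat the odd one.

Condition on $\mathcal C$. By (P1), the variables $a_k,b_k$ with $k$ odd are independent and have mean zero, since they come from distinct segments. Player 1 holds all the $a_k$, and player 2 holds all the $b_k$.

By Lemma 1(a), the likelihood of $(\Pi,U)$ is a function of player 1's segments times a function of player 2's segments. The players' inputs therefore remain independent given $(\Pi,U)$, and Lemma 3 applies with $Z=(\Pi,U)$.

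Let $\tilde a_k=\mathbb E[a_k\mid\Pi,a_{<k}]$, with all indices odd. Orthogonality and Pinsker's inequality give

$$\mathbb E\hat a_k^2=\mathbb E\tilde a_k^2+\mathbb E(\hat a_k-\tilde a_k)^2\le\mathbb E\tilde a_k^2+2I(a_k;U\mid\Pi,a_{<k}).$$

By the chain rule, the mutual informations sum to at most $M\log4$. Since $a_{<k}$ is a function of $X_{-k}$, Jensen's inequality and Lemma 2(a) give $\mathbb E\tilde a_k^2\le c\beta_k$.

The same argument applies to the $b_k$, taken in reverse order. The only exception is the last segment, for which we bound the corresponding term by one. Hence, given $\mathcal C$,

$$\mathbb E\big(\mathbb E[G_{\rm odd}\mid\Pi,U]\big)^2\le1+c\sum_k\beta_k+4M\log4 .$$

Averaging over $\mathcal C$ and using Lemma 2(b) proves equation 3. ∎

## Appendix V. Proof of Theorem 2(a)

We use the van Trees argument [20]. By nondegeneracy, the ensemble has a density bounded below on a small box of pair tables

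$$Q=Q_0+\theta\,e_1e_1^\top,\qquad|\theta|\le r,$$

where $Q_0$ ranges over a transversal slice. We choose the box inside some $\mathcal Q_\epsilon$.

Let $\mathcal D'$ draw $Q_0$ uniformly and, independently, draw $\theta$ from the density $\rho(\theta)=r^{-1}\cos^2(\pi\theta/2r)$. Then $\mathcal D_T\ge c_1\mathcal D'$ as measures, for some $c_1>0$. All expectations below are under $\mathcal D'$. In particular, $\mathbb EB_T\le B/c_1$.

Define

$$F=\mathbf 1\{s_N=1\}\,\big(\hat\pi(1)-T_{11}\big).$$

Pinsker's inequality gives $\mathcal E\ge2c_1\mathbb EF^2$. As $\theta$ varies, $p$ stays fixed and $\partial_\theta T_{11}=1/p_1$. Hence $\partial_\theta F$, taken at fixed $V$, has mean $-1$.

Let $S_\theta$ be the score of $V$. Since $\rho(\pm r)=0$, integration by parts in $\theta$ gives

$$\mathbb E\big[F\,(\rho'/\rho+S_\theta)\big]=1 .$$

The score has mean zero given $(Q_0,\theta)$, so the Cauchy–Schwarz inequality yields

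$$1\le\mathbb EF^2\,\Big(\frac{\pi^2}{r^2}+\mathbb EJ_T(e_1e_1^\top)\Big).$$

By Theorem 1 and equation S1, the last factor is at most $c\min(N,1+B+M)$. ∎

## Appendix VI. Two circuits that attain the bound

In both constructions, it suffices to produce an estimate $\hat Q$ of the pair table with mean squared error at most $c/n$. The decoder projects $\hat Q$ onto the convex set $\mathcal Q_\epsilon$, which cannot increase the error, and predicts with the resulting transition matrix. KL divergence is bounded by $\chi^2$ divergence, and $Q\mapsto T$ is Lipschitz on $\mathcal Q_\epsilon$. Thus $\mathcal E\le c/n$.

Both circuits also include a *counting read*. It acts only at position $N$ and averages $x_1,\dots,x_N$ with noise $N^{-1/2}$. It costs at most one, and gives an estimate $\hat p$ with mean squared error at most $c/N$. We clip $\hat p$ to $[0,1]^C$.

### A. The task recognition head: proof of Theorem 2(b)

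If $b<3$, the uniform prediction suffices. Otherwise, set $n=\min(N,b/3)$ and $\gamma=\frac12\sqrt{n/N}$. Choose any $\sigma\in(0,1]$ as the noise of the first head.

*Encoder.* Each position $i\ge2$ puts weight $\sigma\gamma$ on position $i-1$ and the rest on itself, with one-hot values. This costs at most $N\gamma^2\le n$. After subtracting its own contribution and dividing by $\sigma$, the position holds $\gamma x_{i-1}+\xi_i$.

Let $z_i$ be the vector of signs of this quantity. Given the sequence, the $z_i$ are independent, with

$$\mathbb E z_i=g\,x_{i-1},\qquad g=P(|\mathcal N(0,1)|\le\gamma)\ge\gamma/2 .$$

The pair embedding is $x_iz_i^\top/\sqrt C$, which has norm one.

*Pool.* Position $N$ averages these embeddings over $i=2,\dots,N$, with noise $N^{-1/2}$. This head is switched off elsewhere. It costs $N(N-2)/(N-1)^2\le1$.

*Decoder.* Let $\hat Q$ be the pooled vector multiplied by $\sqrt C/g$. Given the sequence, its mean is the empirical pair table, and its total variance is at most $c/(Ng^2)\le c/n$. The empirical table adds a mean squared error of at most $c/N$.

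With the counting read, the total budget is at most $n+2\le b$. ∎

### B. The fluctuation head: proof of Theorem 3

Let $m=\lfloor N/2\rfloor$, so that $\nu\le m/2$. The active positions are $i=m+3,\dots,m+n+2$, all of which precede $N-1$. For each of them, draw two independent uniform $\nu$-element subsets $I_i,I_i'$ of $\{1,\dots,m\}$. We fix these sets at the end of the proof.

*First layer.* The four heads use the sets $I_i$, $I_i'$, $I_i+1$ and $I_i'+1$. The head with set $I$ has one-hot values, noise $\nu^{-1/2}$ and weights

$$A_{ij}=\frac{1+(m/\nu)\mathbf 1\{j\in I\}}{i+m},\qquad j\le i .$$

We have $2m\le i+m\le4m$. Every weight is therefore at most $1/\nu$, and each read costs at most one. Position $i-1$ belongs to none of the sets, so its weight is below $1/i$.

Subtract the outputs of the first two heads and multiply by $\sqrt\nu\,(i+m)/m$. The uniform background cancels, leaving

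$$F_i=\nu^{-1/2}\Big(\sum_{j\in I_i}x_j-\sum_{j\in I_i'}x_j\Big)+\text{noise},$$

where the noise is Gaussian with variance at most $32$ per coordinate. The other two heads give $F_i'$, which has $x_{j+1}$ in place of $x_j$ and independent noise.

*Covariance.* Condition on the sequence. Let $\bar x$ and $\bar x'$ be the means of $x_j$ and $x_{j+1}$ over $j\le m$, and let

$$\hat\Gamma=\frac1m\sum_{j\le m}x_{j+1}x_j^\top-\bar x'\bar x^\top .$$

The covariance formula for sampling without replacement shows that

$$Z_i=\frac{m-1}{2(m-\nu)}\,F_i'F_i^\top\qquad\text{satisfies}\qquad\mathbb EZ_i=\hat\Gamma .$$

The prefactor is at most one, and the $Z_i$ are conditionally independent. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement [21, Theorem 4]. The coordinates of $F_i$ and $F_i'$ are thus sub-Gaussian with an absolute constant, and $P(|Z_i|>t)\le c\,e^{-t/c}$.

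*Second layer.* Let $t_0=c\log(2n)\ge1$, with $c$ large enough. Replace $Z_i$ by zero whenever $|Z_i|>t_0$. This changes its mean by at most $c/n$.

Position $N$ attends uniformly to the active positions and to itself. It uses values $Z_i/t_0$, its own value zero, and noise $1/(t_0\sqrt n)$. This head is switched off elsewhere and costs at most $t_0^2\le cn$. Multiplied by $t_0(n+1)/n$, its output estimates $\hat\Gamma$ with mean squared error at most $c/n$.

Adding $\hat p\hat p^\top$ gives an estimate of $Q$ with mean squared error at most $c/n$. This bound holds on average over the sets and the ensemble, so some fixed choice of sets achieves it on average over the ensemble. The budget is at most $cn$ for every choice. ∎

## Appendix VII. Proof of Theorem 4

We use affine coordinates $(p',Q')$ on $\mathcal Q_\epsilon$, where $p'=(p_\mu)_{\mu<C}$ and $Q'=(Q_{\tau\mu})_{\tau,\mu<C}$. Changing $Q'$ at fixed $p'$ is a 2-point direction.

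*(a)* Theorem 1, equation S1 and the seminorm property give

$$\sqrt{J_T(\Delta p',\Delta Q')}\le c\sqrt N\,|\Delta p'|+c\sqrt n\,|\Delta Q'|$$

throughout $\mathcal Q_\epsilon$. Partition $\mathcal Q_\epsilon$ by a grid with spacing $\delta N^{-1/2}$ in $p'$ and $\delta n^{-1/2}$ in $Q'$.

By convexity, the straight path between two points of a cell stays in $\mathcal Q_\epsilon$. The total variation distance between their laws of $V$ is at most $\frac12\int\sqrt J$ along this path, which is at most $c\delta$. Fix $\delta$ so that this bound is at most $1/4$. The number of cells is then some $L\le cK^*(N,n)$.

Compare all the chains of $\mathcal S$ in one cell with a single reference chain in that cell. If there are $K'$ of them, their probabilities of correct identification sum to at most $1+K'/4$. The overall success probability is therefore at most $L/K+1/4$. It can reach $1/2$ only if $K\le4L$.

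*(b)* Use the estimates $\hat p$ and $\hat Q$ of Appendix VI A. Their mean squared errors are at most $c/N$ and $c/n$. By Chebyshev's inequality, there is a constant $c_2$ such that, with probability at least $0.95$, the true chain lies in the region

$$|p'-\hat p'|\le c_2N^{-1/2},\qquad|Q'-\hat Q'|\le c_2n^{-1/2}.$$

The decoder returns any member of $\mathcal S$ in this region.

The other $K-1$ chains are independent of the estimates, and have a bounded density in these coordinates. The probability that any of them falls in the region is at most $cK/K^*(N,n)$. For small enough $c'$, this is at most $0.05$. ∎
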